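# Lagrangian relaxation for the k-median problem: continuity in strongly polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Archer, Rajagopalan & Shmoys bounded the integrality gap of the natural LP for metric k-median by 3, by making the Jain-Vazirani algorithm "continuous." Their procedure computes maximum independent sets, and they asked for one that runs in polynomial time. We obtain continuity, with the same factor of 3, in strongly polynomial time, using a variant of the Mettu-Plaxton algorithm. Given $m$ facilities and $n$ clients in a semi-metric, one deterministic sweep of $O(m(m+n)(m+\log n))$ arithmetic operations finds, for every $k \le m$, exactly $k$ facilities costing at most 3 times the LP optimum. A variant attains $3+\epsilon$ for every $k$ in near-linear time, when $\epsilon$ is fixed and the aspect ratio is polynomially bounded. We do not lower the constant 3.

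## 1 Introduction

We study two closely related location problems. The input to each is a set $\mathcal{F}$ of $m \ge 1$ *facilities*, a set $\mathcal{C}$ of $n \ge 1$ *clients*, and distances $c$ on $\mathcal{F}\cup\mathcal{C}$. The distances are non-negative and symmetric, satisfy the triangle inequality, and have $c_{ii}=0$. For non-empty $S\subseteq\mathcal{F}$, write $c(j,S)=\min_{i\in S}c_{ij}$ and $\mathrm{cost}(S)=\sum_{j\in\mathcal{C}}c(j,S)$. The *k-median problem* asks for a cheapest set with $|S|\le k$. In *uncapacitated facility location* (UFL), facility $i$ has a cost $f_i\ge 0$, and the objective is $\mathrm{cost}(S)+\sum_{i\in S}f_i$.

Let $LP_k$ denote the optimum of the natural LP relaxation of k-median. Archer, Rajagopalan & Shmoys [2] proved that some set of $k$ facilities costs at most $3LP_k$. Their proof perturbs the input and then solves instances of the NP-hard maximum independent set problem. They left open whether the approach could be carried out in polynomial time.

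We show that it can, if the Jain-Vazirani (JV) algorithm [11] is replaced by a variant of the Mettu-Plaxton (MP) algorithm [13]. The resulting method is deterministic, combinatorial and strongly polynomial. It needs no perturbation and loses nothing in the factor of 3. A single run, in time cubic in $m+n$, gives a solution and a dual certificate for every $k$ (Theorem 2). For the factor $3+\epsilon$, the time falls to $O(m(m+n)\log(m+n)+m^2\epsilon^{-1}\log 2\Delta)$, where the *aspect ratio* $\Delta$ is the largest distance divided by the smallest non-zero one (Theorem 3).

The first constant factor for k-median was the $6\frac23$ of Charikar, Guha, Tardos & Shmoys [7]. Lagrangian methods then gave 6 [11] and 4 [6, 10], and dependent rounding gave 3.25 [8]. All of these are measured against $LP_k$. Local search gives $3+\epsilon$ against the integer optimum [3]. Against that benchmark, the factor has since dropped to $1+\sqrt3+\epsilon$ [12], to $2+\epsilon$ [9, 5], and recently to $1+2/e+\epsilon$ [14]. These later algorithms first open more than $k$ facilities, and the step that removes the surplus does not preserve the comparison with $LP_k$. The online median algorithm of [13] treats all $k$ at once in essentially quadratic time. Its solutions are nested, which ours are not, but its constant is much larger.

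The link between the two problems is due to Jain & Vazirani. Give every facility the same cost $z$, which we call the *price*. A UFL algorithm is *Lagrangian-multiplier preserving* (LMP) with factor 3 if its connection cost plus three times its facility cost is at most three times the value of a feasible dual solution. If such an algorithm opens exactly $k$ facilities, their connection cost is at most $3LP_k$. The difficulty is that the number of open facilities may skip $k$ as $z$ grows. *Continuity* means that it moves in steps of one.

The closest earlier work is that of Ahmadian, Norouzi-Fard, Svensson & Ward [1], on k-means and Euclidean k-median. They move a JV-type dual solution in small steps, and repair a maximal independent set as the graph changes one vertex at a time. Controlling the dual costs them an $\epsilon$ in the guarantee, and the exponent of their running time grows with $1/\epsilon$. We borrow their repair idea, together with their observation that only downward jumps matter.

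Our new ingredient is an LMP algorithm with two properties. As in JV, *every* maximal independent set of a certain graph is a good solution. As in MP, the graph is determined by one explicit radius per facility, which lets us show that it undergoes only $O(m(m+n))$ local changes over all prices. The radii and cost shares are those of the algorithm MP-$\frac32$ of [2] (see also [15]), which is itself not continuous.

Our improvement concerns computation rather than the size of the integrality gap. We do not close the gap between the upper bound of 3 and the lower bound of 2 (see [12]).

## 2 Making Mettu-Plaxton continuous

We use the standard UFL relaxation and its dual.

$$\begin{array}{ll}\min & \sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij}\\ \text{s.t.} & \sum_i x_{ij}=1\quad\forall j\\ & 0\le x_{ij}\le y_i\quad\forall i,j\end{array}\qquad\qquad\begin{array}{ll}\max & \sum_j v_j\\ \text{s.t.} & \sum_j w_{ij}\le f_i\quad\forall i\\ & v_j\le c_{ij}+w_{ij}\quad\forall i,j\\ & v,w\ge 0\end{array}$$

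The k-median LP drops the term $\sum_i f_iy_i$ and imposes $\sum_i y_i\le k$. Suppose $(v,w)$ is dual feasible when all $f_i=z$, and let $(x,y)$ be optimal for the k-median LP. Multiplying $v_j\le c_{ij}+w_{ij}$ by $x_{ij}$ and summing gives

$$\sum_j v_j-zk\le LP_k. \tag{1}$$

We first describe the algorithm for fixed, arbitrary facility costs. Let $C_i(q)$ be the sum of the $q$ smallest distances from $i$ to the clients. The *radius* of $i$ is

$$r_i=\min_{1\le q\le n}\frac{\frac32 f_i+C_i(q)}{q}. \tag{2}$$

Write $a^+=\max(a,0)$. Since $\sum_j(r-c_{ij})^+=\max_{0\le q\le n}(qr-C_i(q))$ for every $r$, we have

$$\sum_j 2(r_i-c_{ij})^+=3f_i. \tag{3}$$

The *budget* of client $j$ is

$$u_j=\min_{i\in\mathcal{F}}\,(2r_i+c_{ij}),$$

and a facility attaining this minimum is a *witness* for $j$. (A similar minimum of radius plus distance is used as a lower bound in [4].) Facility $i$ is *eligible* if

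$$2r_i\le 2r_l+c_{il}\quad\text{for all } l\in\mathcal{F}.$$

A graph on a subset of $\mathcal{F}$ is *admissible* if the following hold.

- **(A1)** Every vertex is eligible.
- **(A2)** Every client has a witness among the vertices.
- **(A3)** Adjacent vertices $i,l$ satisfy $c_{il}\le 2\min(r_i,r_l)$, and distinct non-adjacent vertices satisfy $c_{il}\ge 2\min(r_i,r_l)$.

The algorithm opens any maximal independent set of any admissible graph. The freedom that (A2) and (A3) leave in case of ties will take the place of a perturbation. The dual solution is

$$v_j=\tfrac13u_j,\qquad w_{ij}=\tfrac23(r_i-c_{ij})^+.$$

We state the two results of this section, and prove them after an example.

**Theorem 1** *For any facility costs $f_i\ge0$, the pair $(v,w)$ is dual feasible and an admissible graph exists. Every maximal independent set $S$ of an admissible graph satisfies $\mathrm{cost}(S)+3\sum_{i\in S}f_i\le 3\sum_j v_j$.*

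Now set all $f_i=z$, and let $V(z)=\sum_j v_j$ be the resulting dual value. Call a set $S$ *paid* at $z$ if

$$\mathrm{cost}(S)+3z|S|\le 3V(z).$$

**Theorem 2** *For every instance there are prices $0=z_{m+1}\le z_m\le\dots\le z_2<z_1=\infty$ and sets $S_1,\dots,S_m$ such that $|S_k|=k$ and $S_k$ is paid at every finite $z\in[z_{k+1},z_k]$. In particular,*

$$\mathrm{cost}(S_k)\le 3\,\big(V(z_{k+1})-kz_{k+1}\big)\le 3LP_k\qquad\text{for } k=1,\dots,m.$$

*A deterministic, strongly polynomial algorithm computes all of these prices and sets with $O(m(m+n)(m+\log n))$ arithmetic operations and comparisons.*

So as the price rises, the number of open facilities falls monotonically from $m$ to 1, one at a time. Several steps may occur at the same price. On unperturbed inputs this cannot be avoided: if all distances are zero, an LMP solution can have more than one facility only at $z=0$.

**The star example.** Take the star used in [2]. It has a facility at the hub and $h\ge3$ arms of length 1, with a client and a facility at each tip. For $z\le\frac43$, the tips have radius $\frac32z$ and the hub has radius $1+\frac{3z}{2h}$. The algorithm MP-$\frac32$ scans the facilities by increasing radius, and opens $i$ unless an open facility lies within $2r_i$. It opens $h$ facilities just below $z=\frac23$, and one just above.

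At $z=\frac23$, all facilities are eligible and the hub is adjacent to every tip. Each pair of tips meets (A3) with equality, so we may join any chosen set of tips into a clique. If the clique grows by one tip at a time, we obtain maximal independent sets of sizes $h,h-1,\dots,1$. By Theorem 1, all of them are paid.

**Paying for an independent set.** The next two lemmas use only the triangle inequality, and hold for arbitrary non-negative radii.

**Lemma 1.** *Every witness is eligible. If $i$ is eligible, then $u_j\ge 2r_i-c_{ij}$ for every client $j$.*

*Proof:* If $i$ is not eligible, then $2r_l+c_{il}<2r_i$ for some $l$. Hence $2r_l+c_{lj}<2r_i+c_{ij}$ for all $j$, and $i$ is not a witness. If $i$ is eligible and $l$ is a witness for $j$, then

$$u_j=2r_l+c_{lj}\ge 2r_l+c_{il}-c_{ij}\ge 2r_i-c_{ij}.\qquad ∎$$

In MP, a client lies inside the ball of at most one open facility. Here it may lie inside many, because (A3) involves only the smaller radius. The key point is that its contributions telescope.

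**Lemma 2.** *Let $S$ be a non-empty set of eligible facilities with $c_{il}\ge2\min(r_i,r_l)$ for all distinct $i,l\in S$. Then every client $j$ satisfies*

$$\min\{u_j,\,c(j,S)\}+\sum_{i\in S}2(r_i-c_{ij})^+\le u_j.$$

*Proof:* List the facilities $i\in S$ with $c_{ij}<r_i$ as $i_1,\dots,i_s$, in non-increasing order of radius. If $s=0$ there is nothing to prove. Otherwise put $a_t=c_{i_tj}$. Lemma 1 gives

$$2(r_{i_1}-a_1)\le u_j-a_1.$$

For $t\ge2$ we have $2r_{i_t}\le c_{i_{t-1}i_t}\le a_{t-1}+a_t$, and therefore

$$2(r_{i_t}-a_t)\le a_{t-1}-a_t.$$

Adding these inequalities bounds the sum in the lemma by $u_j-a_s\le u_j-c(j,S)$. ∎

*Proof of Theorem 1:* By (3), $\sum_jw_{ij}=f_i$. Also

$$v_j\le\tfrac13(2r_i+c_{ij})=c_{ij}+\tfrac23(r_i-c_{ij})\le c_{ij}+w_{ij},$$

so $(v,w)$ is feasible. To obtain an admissible graph, take all eligible facilities and join $i$ to $l$ when $c_{il}\le2\min(r_i,r_l)$. Lemma 1 gives (A2).

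Let $S$ be a maximal independent set of any admissible graph. Fix a client $j$, and let vertex $i$ be a witness for it. Either $i\in S$, or $i$ has a neighbor $l\in S$, in which case $c_{il}\le2r_i$. In both cases $c(j,S)\le c_{ij}+2r_i=u_j$. By (A1) and (A3), Lemma 2 applies, and it gives

$$c(j,S)+\sum_{i\in S}2(r_i-c_{ij})^+\le u_j=3v_j.$$

Sum over $j$ and apply (3). ∎

**Counting the changes.** From now on all $f_i=z$. By (2), $r_i(z)$ is a minimum of $n$ increasing linear functions. It is therefore continuous, concave, strictly increasing and unbounded. It follows that each $u_j(z)$, and hence $V(z)$, is concave.

By (3), the slope of $r_i(z)$ changes only when $r_i(z)$ passes one of the distances $c_{ij}$. Since $r_i(0)$ is the smallest of these, $r_i$ has one linear piece for each distinct value of $c_{ij}$.

**Lemma 3.** *If every radius has at most $p$ linear pieces, then the prices at which a given facility is eligible form at most $p$ disjoint closed intervals. Given the pieces, the intervals for all facilities can be found in $O(m^2p)$ operations.*

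*Proof:* Fix a closed interval on which $r_i$ is linear. On it, $2r_l(z)+c_{il}-2r_i(z)$ is concave and continuous for every $l$, so it is non-negative on a closed subinterval, possibly empty. The intersection of these subintervals over all $l$ is again a closed interval or empty. Thus each piece of $r_i$ contributes at most one interval, and we merge those that touch.

For one pair $(i,l)$, a simultaneous scan of the two lists of pieces finds all the subintervals in $O(p)$ operations. ∎

**The sweep.** We maintain a vertex set, initially empty, and a *reach* $\ell_i$ for each facility, initially $-1$. Distinct vertices $i,l$ are adjacent when $c_{il}\le\min(\ell_i,\ell_l)$. There are three kinds of *event*, each concerning a single facility $i$.

- An *arrival* adds $i$ to the vertex set. It occurs at the left end of each interval from Lemma 3.
- An *extension* sets $\ell_i=\lambda$. There is one for each distinct value $\lambda\in\{c_{il}: l\in\mathcal{F},\ l\ne i\}$, at the least $z\ge0$ with $2r_i(z)\ge\lambda$.
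- A *departure* removes $i$ from the vertex set. It occurs at the right end of each bounded interval from Lemma 3.

There are at most $2mn+m^2$ events, and we process them by increasing price. At a common price, arrivals come first, then extensions by increasing $\lambda$, then departures.

Let $G_0$ be the graph after all arrivals and extensions at price 0. Let the remaining events have prices $\zeta_1\le\dots\le\zeta_M$, and let $G_a$ be the graph after the $a$-th of them. Put $\zeta_0=0$ and $\zeta_{M+1}=\infty$.

**Lemma 4.** *The graph $G_a$ is admissible at every finite $z\in[\zeta_a,\zeta_{a+1}]$.*

*Proof:* Each vertex of $G_a$ arrived at a price at most $\zeta_a$. Its matching departure, if any, has price at least $\zeta_{a+1}$. This gives (A1).

We have $\ell_i\le2r_i(z)$ for all $i$, so adjacent pairs satisfy (A3). If $i$ and $l$ are not adjacent, say $c_{il}>\ell_i$, then the extension of $i$ to $c_{il}$ is still to come. Its price $z'$ is positive and at least $z$. Hence $c_{il}=2r_i(z')\ge2r_i(z)$, which completes (A3).

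For (A2) there are two cases.

*Case 1: $\zeta_a<\zeta_{a+1}$.* Strictly between these prices, the vertices of $G_a$ are exactly the eligible facilities. By Lemma 1, the minimum of $2r_i(z)+c_{ij}$ over the vertices equals $u_j(z)$ there. Both sides are continuous, so equality extends to the finite endpoints.

*Case 2: $\zeta_a=\zeta_{a+1}=z$.* Adding vertices preserves (A2), so it suffices to find a subset of the vertices that satisfies it.

Suppose a departure at price $z$ has been processed. Then $G_a$ contains the vertices of the graph left after the last event at $z$, and that graph satisfies (A2) at $z$ by Case 1.

Suppose not. If $z>0$, then $G_a$ contains the vertices of the graph preceding the first event at $z$, and Case 1 applies again. If $z=0$, then $G_a$ contains every facility eligible at 0, and Lemma 1 applies. ∎

Along with the graph we maintain a maximal independent set $T$, chosen greedily in $G_0$. After an event concerning $i$, we repair it in two steps.

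1. If $i\in T$, and $i$ has departed or now has a neighbor in $T$, remove $i$ from $T$.
2. Scan the vertices once, adding each vertex outside $T$ that has no neighbor in the current $T$.

Every edge created by the event is incident to $i$. So step 1 restores independence, and step 2 restores maximality. An event may increase $|T|$ considerably, but it decreases $|T|$ by at most one.

*Proof of Theorem 2:* By Lemma 4 and Theorem 1, the set held for $G_a$ is paid throughout $[\zeta_a,\zeta_{a+1}]$. The last graph is complete because all extensions have occurred, and it is non-empty by (A2). So the last set has size 1.

At price 0, any superset of a paid set is paid. We may therefore precede the sweep by a list of sets that starts at $\mathcal{F}$ and drops one facility at a time until it reaches the set chosen in $G_0$.

This gives sets $T_0,\dots,T_N$ and prices $0=p_0\le\dots\le p_N<p_{N+1}=\infty$ such that:

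- $T_a$ is paid at every finite price in $[p_a,p_{a+1}]$;
- $|T_0|=m$ and $|T_N|=1$;
- $|T_{a+1}|\ge|T_a|-1$ for all $a<N$.

For $1\le k\le m$, let $a(k)$ be the last index with $|T_{a(k)}|\ge k$, and put $a(m+1)=-1$. The last two properties show that $a(k+1)<a(k)$, and that both

$$A_k=T_{a(k+1)+1}\qquad\text{and}\qquad B_k=T_{a(k)}$$

have size exactly $k$.

Set $z_k=p_{a(k)+1}$ for $1\le k\le m+1$. Then $A_k$ is paid at $z_{k+1}$. The set $B_k$ is paid at $z_k$ if $k\ge2$, and at all sufficiently large prices if $k=1$. Let $S_k$ be the cheaper of $A_k$ and $B_k$, so that $S_k$ is paid wherever either of them is. Since $V(z)-zk$ is concave, the prices at which $S_k$ is paid form an interval. Hence $S_k$ is paid at every finite price in $[z_{k+1},z_k]$. The bound on its cost now follows from (1).

It remains to count operations.

- Sorting each facility's distances, building the radii and sorting the events take $O(m(m+n)\log(m+n))$.
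- Lemma 3, with $p=n$, takes $O(m^2n)$.
- For each facility $l$, we store the number of $i\in T\setminus\{l\}$ with $c_{il}\le\min(\ell_i,\ell_l)$. An event, a scan, an insertion into $T$ and a removal from $T$ then take $O(m)$ each. There is at most one removal per event, and insertions outnumber removals by at most $m$. So the sweep takes $O(m^2(m+n))$.
- We overwrite $B_k$ whenever the current set has size $k$, and $A_k$ whenever the size falls from $k+1$ to $k$. This takes $O(m)$ per set. Evaluating the final $2m$ sets takes $O(m^2n)$.

The total is $O(m(m+n)(m+\log n))$. Each event price solves one linear equation, formed from at most two of the linear functions in (2) and one distance. Thus all numbers have polynomial encoding length on rational input, and the algorithm is strongly polynomial. ∎

## 3 A near-linear-time variant

The number of events for a facility is governed by the number of distinct distances it sees, so we round the distances. This needs some care. A relative error of $\epsilon$ in the facility costs would add $\epsilon zk$ to the bound, which can be far larger than $LP_k$. We therefore round so that every error falls on a connection cost.

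**Theorem 3** *Let $0<\epsilon\le1$, and let $\Delta$ be the aspect ratio (taken as 1 if all distances are zero). A deterministic algorithm finds sets $S_1,\dots,S_m$ with $|S_k|=k$ and $\mathrm{cost}(S_k)\le(3+\epsilon)LP_k$, using*

$$O\big(m(m+n)\log(m+n)+m^2\epsilon^{-1}\log 2\Delta\big)$$

*arithmetic operations and comparisons in total.*

The algorithm reads $m(m+n)$ distances. For fixed $\epsilon$ and polynomially bounded $\Delta$, its time is within a logarithmic factor of that number.

**The rounded sweep.** Put $\delta=\epsilon/7$. To *group* a sorted list, scan it and start a new group whenever a value exceeds $1+\delta$ times the first value of the current group. This produces at most $L=O(\epsilon^{-1}\log2\Delta)$ groups.

For each facility $i$, group its distances to the clients, and let $\hat c_{ij}$ be the largest value in the group of $c_{ij}$. Group the list of all distances between facilities, and let $\check c_{il}$ be the smallest value in the group of $c_{il}$. Then $\check c$ is symmetric, and

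$$c_{ij}\le\hat c_{ij}\le(1+\delta)c_{ij},\qquad \check c_{il}\le c_{il}\le(1+\delta)\check c_{il}.$$

We run the sweep with two changes. The radii are computed from $\hat c$, and adjacency and extensions use $\check c$. Budgets, witnesses and eligibility use the new radii and the *true* distances, so the rounded distances need not be a metric. As before, we precede the sweep by supersets of its first set. We output the last set of each size.

**Analysis.** The proofs of Lemmas 3 and 4 apply unchanged, with $\check c$ in place of $c$ in (A3). In particular, every size from $m$ down to 1 occurs.

*Proof of Theorem 3:* Let $T$ be an independent set held by the sweep at price $z$. Distinct members of $T$ satisfy $c_{il}\ge\check c_{il}\ge2\min(r_i,r_l)$, so Lemma 2 applies. Moreover,

$$\sum_j2(r_i-c_{ij})^+\ge\sum_j2(r_i-\hat c_{ij})^+=3z.$$

Summing Lemma 2 over the clients therefore gives

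$$\sum_j\min\{u_j,c(j,T)\}\le\sum_ju_j-3z|T|.$$

Each client $j$ has a witness $i$ that lies in $T$ or has a neighbor $l\in T$. In the latter case $c_{il}\le(1+\delta)\check c_{il}\le(1+\delta)2r_i$. Hence $c(j,T)\le(1+\delta)u_j$, and so $c(j,T)\le(1+\delta)\min\{u_j,c(j,T)\}$. We conclude that

$$\mathrm{cost}(T)\le(1+\delta)\Big(\sum_ju_j-3z|T|\Big). \tag{4}$$

At $z=0$, inequality (4) passes to supersets. So each output $S_k$ satisfies (4) at some price $z$.

At that price, for all $i$ and $j$,

$$u_j\le2r_i+c_{ij}\le2(r_i-\hat c_{ij})^++(3+2\delta)c_{ij}.$$

Multiply by $x_{ij}$, where $(x,y)$ is optimal for the k-median LP, and sum. Using $x_{ij}\le y_i$ and $\sum_iy_i\le k$, we get

$$\sum_ju_j\le3zk+(3+2\delta)LP_k.$$

With (4), this yields $\mathrm{cost}(S_k)\le(1+\delta)(3+2\delta)LP_k\le(3+\epsilon)LP_k$.

Sorting the distances and the events takes $O(m(m+n)\log(m+n))$ operations. Each radius now has at most $L$ pieces, and each facility has at most $L$ extensions. So there are $O(mL)$ events, and both Lemma 3 and the sweep take $O(m^2L)$ operations. ∎

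## 4 Final remarks

The sweep also handles opening costs together with a cardinality bound. Replace the price $z$ of facility $i$ by $f_i+z$, and omit the initial supersets. If $k$ is at least the size of the first independent set, use that set, at $z=0$. Otherwise use any set of size $k$ met by the sweep. In both cases Theorem 1 gives

$$\mathrm{cost}(S)+3\sum_{i\in S}f_i\le3\Big(\sum_jv_j-zk\Big).$$

By the argument for (1), this is at most three times the optimum of the UFL relaxation with the added constraint $\sum_iy_i\le k$.

The factor 3 in Theorem 1 cannot be lowered while arbitrary maximal independent sets are allowed. Take a unit star with a facility at the hub and a client at each of its $n$ tips. Attach a second facility to one tip by a unit edge, and let both facility costs be zero. Both radii equal 1, so the two facilities may be adjacent. The second facility alone is then a maximal independent set, and it costs $3n-2$ while the optimum is $n$.

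A smaller constant would thus require choosing the open facilities with regard to their connection costs. We do not know whether some LMP algorithm with factor 2 is continuous. If one is, the integrality gap of the k-median LP is exactly 2.
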